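# The Worst-Case Detection Threshold for Propagating Sampling Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data over-represent one outcome within a subgroup, a classifier inherits the distortion and an auditor may try to detect it. Ravishankar, Mo, McFowland and Neill (2023) guarantee detection, asymptotically, once the propagated log-likelihood ratio score exceeds about $0.202M$. Here $M$ is the number of covariate profiles, which can equal the product of the attribute arities $k_1\ge\dots\ge k_Q$. We determine, up to a subpolynomial factor, the smallest score that guarantees detection for every covariate distribution. It is $\sqrt{KK'}$, where $K=\sum_j k_j$ and $K'=1+\sum_{j\ge2}k_j$. The upper bound holds at every sample size. The lower bound holds against every auditor and comes from a branching process on Ruzsa–Szemerédi graphs. We obtain the exact leading constant when there are many attributes, and we show that the subpolynomial factor cannot be replaced by a constant when there are two. The rate extends to finite training samples with unknown outcome probabilities.

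## Introduction

Prediction models used in lending, medicine and criminal justice inherit the defects of their training data. One such defect is **differential sampling bias**: within some subgroup, records with one outcome enter the training set more readily than records with the other. An auditor looking for this bias does not know which subgroup is affected, and has no control over how the population is spread across attribute values. How large must the bias be before detection can be guaranteed?

Ravishankar, Mo, McFowland and Neill (2023), hereafter RMMN, answered this question for the auditor Bias Scan. Their Theorems 2–4 guarantee detection at false positive rate $\alpha$ once the score of the affected subgroup exceeds

$$h(\alpha)\approx 0.202\,M+0.523\,\Phi^{-1}(1-\alpha)\sqrt M, \tag{1}$$

where $M$ counts the distinct covariate profiles in the test data. This threshold can grow exponentially with the number of attributes. Its calibration sends both sample sizes to infinity and uses a Gaussian approximation in $M$, and no lower bound accompanies it.

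We keep their **problem setup**. The odds of a binary outcome are multiplied by $\Delta>1$ within an unknown rectangular subgroup of the training distribution. A classifier learns that distribution, and an auditor compares its predictions with unbiased test outcomes. Our **contributions** are the following.

1. We give finite-sample replacements for (1). Bias Scan needs a score of order $K$, and a second auditor, Slice Scan, needs only order $\sqrt{KK'}$.
2. Our main result is that no auditor can improve on $\sqrt{KK'}$ by more than a factor $C\exp(C(\log K')^{2/3})$, whatever the arities.
3. With many attributes, we find the exact leading constant and show that Bias Scan attains it.
4. With two attributes of arity $k$, we show that the optimal score is $k^{1-o(1)}$ and yet $o(k)$.
5. We prove the same rate for finite training data, with no assumption on the classifier, when the auditor can see the training counts.

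## Related Work

**Subset scanning for bias:** Bias Scan is due to Zhang and Neill (2016). McFowland, Somanchi and Neill (2018) give asymptotic guarantees for a related scan, and Boxer, McFowland and Neill (2023) extend Bias Scan to other fairness criteria using permutation tests. RMMN is the closest work to ours.

**Submatrix and subtensor detection:** A rectangular subgroup is a subtensor of the table of profiles. Minimax detection with equal noise in all cells was studied by Butucea and Ingster (2013), Luo and Zhang (2022), and Chhor and Knight (2025). Knight and Chhor (2026) give the rate for Gaussian submatrices of every shape. For an $s_1\times s_2$ submatrix of a $k\times k$ table with $s_1\ge s_2$, their rate corresponds to a score of order at most
$$\min(s_1\log k,\;k^{3/2}/s_1)\le k^{3/4}\sqrt{\log k}.$$
We show that unevenly populated tables can require $k^{1-o(1)}$, so balanced tables are not the worst case. Unequal noise has been treated for sparse vectors (Chhor, Mukherjee and Sen 2024) and, under conditions on the inhomogeneity, for planted communities (Bogerd et al. 2021). We know of no earlier determination of the worst case over all tables.

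**Methods that we borrow:** Theorem 1(a) is a standard Chernoff and union bound. Slice Scan follows the layout of the Bonferroni-corrected chi-square tests of Chhor and Knight. It replaces their statistic with Fisher's (1932) combination of $p$-values, in the discrete form of Lancaster (1949). Our lower bounds use the second moment method (see Addario-Berry et al. 2010) and its truncated form (see Butucea and Ingster 2013). The base graph is that of Ruzsa and Szemerédi (1978), built on Behrend's (1946) spheres. Powers of such graphs also appear in Pratt (2025). The greedy step in Theorem 4 resembles the matching covers of Goel, Kapralov and Khanna (2012), and Theorem 5 conditions as Mantel and Haenszel (1959) do. The main new ingredient is a random induced matching whose overlap with an independent copy is a subcritical branching process.

## Preliminaries

### Notations

Attribute $j\in\{1,\dots,Q\}$ takes values in a set $V_j$ of size $k_j$, with $k_1\ge\dots\ge k_Q\ge2$. A **profile** is an element of $V=\prod_jV_j$. A **rectangle** is a product $S=\prod_jS_j$ of nonempty sets $S_j\subseteq V_j$. Put

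$$K=\sum_{j\ge1}k_j,\qquad K'=1+\sum_{j\ge2}k_j,\qquad R=\prod_{j\ge1}(2^{k_j}-1),\qquad R'=\prod_{j\ge2}(2^{k_j}-1).$$

Thus $R$ is the number of rectangles, and $\log R$ is of order $K$.

The test data are $D=\{(x_i,y_i)\}$, and $D_B=\{i:x_i\in B\}$ for $B\subseteq V$. We condition on the covariates and call them the **design**, so our upper bounds apply to every covariate distribution. Let $p(x)$ and $\tilde p(x)$ be the probabilities of $Y=1$ given $X=x$ in the test and training populations. Write $p_i=p(x_i)$ and $\tilde p_i=\tilde p(x_i)$.

Under the null law $\mathbb P_0$, the $y_i$ are independent Bernoulli$(\tilde p_i)$ variables. Define

$$T_B=\sum_{i\in D_B}(1-y_i),\qquad \psi_B(u)=\log\mathbb E_0e^{uT_B}.$$

### Bias Scan

Bias Scan computes $F^*=\max_SF(S)$ over rectangles, where

$$F(S)=\sup_{0<q\le1}\sum_{i\in D_S}\big[y_i\log q-\log(1-\tilde p_i+q\tilde p_i)\big]=\sup_{u\ge0}\big[uT_S-\psi_S(u)\big].$$

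The second form follows by setting $q=e^{-u}$.

### Slice Scan

If $t$ is the observed value of $T_B$, let

$$W_B=-1-\int_0^1\log\big(\mathbb P_0(T_B>t)+\xi\,\mathbb P_0(T_B=t)\big)\,d\xi .$$

This is a centered negative log $p$-value, averaged over the ways of breaking ties. Slice Scan computes

$$G^*=\max_{S'}\sum_{v\in V_1}W_{\{v\}\times S'},$$

where $S'$ ranges over the $R'$ rectangles of $V_2\times\dots\times V_Q$. For $Q=1$ there is a single sum.

## Differential Sampling Bias

**Definition 1 (RMMN).** The training distribution has differential sampling bias $\Delta>1$ on a rectangle $S$ if $\tilde p=\Delta p/(\Delta p+1-p)$ on $S$ and $\tilde p=p$ elsewhere.

We write $\mathbb P_1$ for the law of the test outcomes in this case, and put $\theta=\log\Delta$ and $\kappa=2+\theta$. The **propagated score** is

$$I=\sum_{i\in D_S}\big[\log(\Delta p_i+1-p_i)-p_i\log\Delta\big].$$

This is the large-sample value of $F(S)$ in Corollary 1 of RMMN. It also equals the Kullback–Leibler divergence of $\mathbb P_1$ from $\mathbb P_0$.

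Fix error rates $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $b=\log(1/\beta)$. Fix also a cap $\bar\Delta>1$, which prevents a single record from carrying an arbitrarily large score. The constants $c,C>0$ depend only on $\alpha,\beta,\bar\Delta$ and may change between occurrences.

**Definition 2.** The **worst-case detection threshold** $H=H(k_1,\dots,k_Q)$ is the infimum of the numbers $h$ with the following property. For every design and every $\tilde p$, some test of level $\alpha$ has power at least $1-\beta$ against all $(S,\Delta)$ with $\Delta\le\bar\Delta$ and $I\ge h$.

## Theoretical Results

We prove five theorems. **Theorem 1** gives finite-sample guarantees, and **Theorem 2** shows that they are nearly optimal. **Theorems 3 and 4** refine the answer for many attributes and for two. **Theorem 5** treats finite training data.

We use **two assumptions**:

- **(A1)** Given the covariates, outcomes are independent, and $0<p(x)<1$ for all $x$.
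- **(A2)** The classifier's predictions equal $\tilde p$.

Assumption (A2) describes a consistent classifier in the limit of infinite training data, which is the regime of all four theorems of RMMN. Theorem 5 dispenses with it. We assume nothing about the size of the test set or the number of records per profile.

**Theorem 1.** *Assume (A1)–(A2), and consider any design and any $\Delta>1$.*

*(a) Let $h_F=\log(R/\alpha)$. Then $\mathbb P_0(F^*>h_F)\le\alpha$. Moreover, $\mathbb P_1(F^*>h_F)\ge1-\beta$ whenever*
$$\sqrt I\ge\sqrt{h_F}+2\sqrt{\kappa b}.$$

*(b) Let $L=\log(R'/\alpha)$ and $h_G=L+\sqrt{2k_1L}$. Then $\mathbb P_0(G^*>h_G)\le\alpha$. Moreover, $\mathbb P_1(G^*>h_G)\ge1-\beta$ whenever*
$$\sqrt I\ge\sqrt{h_G+\sqrt{2k_1b}}+2\sqrt{\kappa b}.$$

One may also merge all attributes into a single attribute whose values are the $M$ observed profiles. Part (b) then shows that a score of order $\sqrt M$ suffices. So the order of (1) is improved even when few profiles are occupied.

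Our main theorem shows that Slice Scan is nearly optimal for every choice of arities.

**Theorem 2.** *Under (A1)–(A2), for all $Q\ge1$ and all $k_1\ge\dots\ge k_Q\ge2$,*

$$c\,\sqrt{KK'}\;e^{-C(\log K')^{2/3}}\;\le\;H\;\le\;C\sqrt{KK'}. \tag{2}$$

The hard design places records on the edges of a bipartite graph, and the biased rectangle meets that graph in an induced matching. The matching is chosen level by level, with fresh randomness on each branch. Two independent choices then rarely share an edge, although each has nearly linear size.

By Lemma 1 in the Appendix, $I$ is of order $(\log\Delta)^2\sum_{i\in D_S}p_i(1-p_i)$. A bias $\Delta\le\bar\Delta$ is therefore detectable once

$$\log\Delta\ \ge\ C\,(KK')^{1/4}\Big(\sum_{i\in D_S}p_i(1-p_i)\Big)^{-1/2}.$$

The same calculation with (1) gives $M^{1/2}$ in place of $(KK')^{1/4}$.

The bounds in (2) match up to constants when $K'$ is bounded. With many attributes we can identify the constant.

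**Theorem 3.** *Under (A1)–(A2), along any sequence of arities with $k_1\log K=o(K)$,*
$$H=(1+o(1))\log R.$$
*Bias Scan with threshold $h_F$ attains this value.*

For example, $Q$ binary attributes give $H\sim Q\log3$, whereas (1) can be as large as $0.202\cdot2^Q$.

One might now expect $H$ to be of order $\sqrt{KK'}$ in all cases, but this is false. View the two sides of a bipartite graph as rows and columns. A set of edges is an **induced matching** if the row of one member and the column of a different member never form an edge of the graph. Let $\eta(k)k^2$ be the largest number of edges in a bipartite graph with $k$ vertices per side that can be partitioned into at most $k$ induced matchings. The induced matching theorem of Ruzsa and Szemerédi (1978) states that $\eta(k)\to0$.

**Theorem 4.** *Under (A1)–(A2), $H(k,k)\le Ck\,\eta(k)^{1/12}=o(k)$.*

So the subpolynomial factor in (2) cannot be replaced by a constant. Theorem 4 also shows that raising our lower bound to $ke^{-o(\sqrt{\log k})}$ would produce denser Ruzsa–Szemerédi graphs than Behrend's construction gives.

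Finally, suppose that $p$ and $\tilde p$ are unknown, and that the auditor sees the outcome counts of $N_x$ training records and $n_x$ test records at each profile $x$. The null hypothesis is $p=\tilde p$. Define

$$J=(\log\Delta)^2\sum_{x\in S}\frac{n_xN_x}{n_x+N_x}\,p(x)(1-p(x)),$$

where empty profiles contribute zero. Define $H_{\rm fin}$ as in Definition 2, with $J$ in place of $I$. The test must exist for every pair of training and test designs, and its level and power must hold for all $p$.

**Theorem 5.** *Under (A1) alone, $H_{\rm fin}$ satisfies both bounds in (2). The upper bound is attained by Slice Scan, conditioned on the pooled outcome count of each profile. The lower bound persists if $N_x/n_x$ must equal any prescribed positive rational number on all occupied profiles.*

All proofs appear in the Technical Appendix.

## Numerical Comparison

The table evaluates the formulas at $\alpha=\beta=0.05$, with every profile occupied. The last two columns are the leading terms of the power conditions in Theorem 1. No simulation is involved.

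| Arities | Threshold (1) | Bias Scan: $h_F$ | Slice Scan: $h_G+\sqrt{2k_1b}$ |
|---|---|---|---|
| $6,3,2,2,2$ | 39.4 | 12.4 | 24.2 |
| Ten attributes of arity 3 | 12,137 | 22.5 | 35.8 |
| $1000,2$ | 442 | 697 | 172 |

The Bias Scan guarantee is the better one when the arities are comparable. The Slice Scan guarantee is better when one attribute, such as a postal code, dominates.

## Conclusion

In the worst case over covariate distributions, the score needed to detect propagated sampling bias is $\sqrt{KK'}$ up to a subpolynomial factor. The exact size of that factor remains open, and Theorem 4 ties it to the Ruzsa–Szemerédi problem. Like the guarantees of RMMN, ours concern exact maximization over rectangles, which we do not claim can be done in polynomial time. It would also be useful to have a version of Theorem 5 for auditors who see only the predictions of a model fitted to finite data.

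## Technical Appendix

### Proof of Theorem 1 (and associated Lemmas)

This subsection uses only the following property, which follows from Definition 1.

**(T)** The counts $T_{\{x\}}$ are independent across profiles. Under $\mathbb P_0$, each is distributed as a sum of independent, possibly degenerate, Bernoulli variables. Under $\mathbb P_1$, the probability of $T_{\{x\}}=t$ is multiplied by $e^{\theta t}$ and renormalized if $x\in S$, and is unchanged otherwise.

For $B\subseteq S$, the log-likelihood ratio of the data in $B$ and its mean are

$$\ell_B=\theta T_B-\psi_B(\theta),\qquad I(B)=\mathbb E_1\ell_B=\int_0^\theta u\,\psi_B''(u)\,du.$$

Both are additive over disjoint sets, and $I(S)=I$. A Bernoulli variable's third cumulant is at most its variance in absolute value. Hence $|\psi_B'''|\le\psi_B''$, and

$$\psi_B''(u)\le e^{|u-v|}\psi_B''(v)\quad\text{for all }u,v. \tag{3}$$

**Lemma 1.** *Let $B\subseteq S$, $v\in[0,\theta]$ and $0\le s\le1/\kappa$. Then*

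$$\frac{\theta^2\psi_B''(v)}{2\Delta}\le I(B)\le\frac{\Delta\theta^2\psi_B''(v)}2,\qquad \operatorname{Var}_1\ell_B\le\kappa I(B),$$

$$\log\mathbb E_1e^{-s\ell_B}\le-sI(B)+s^2\kappa I(B).$$

*Proof.* The bounds on $I(B)$ follow from (3). Inequality (3) also gives

$$I(B)\ge\psi_B''(\theta)\int_0^\theta ue^{u-\theta}du=\psi_B''(\theta)(\theta-1+e^{-\theta})\ge\frac{\theta^2\psi_B''(\theta)}{\kappa}.$$

The last step holds because $\theta-2+(2+\theta)e^{-\theta}$ vanishes at zero and is nondecreasing. Since $\operatorname{Var}_1\ell_B=\theta^2\psi_B''(\theta)$, the variance bound follows.

Finally, Taylor's formula and (3) give

$$\log\mathbb E_1e^{-s(\ell_B-I(B))}=\int_0^{s\theta}(s\theta-u)\psi_B''(\theta-u)\,du\le\psi_B''(\theta)(e^{s\theta}-1-s\theta).$$

As $s\theta\le1$, this is at most $s^2\theta^2\psi_B''(\theta)\le s^2\kappa I(B)$. ∎

**Lemma 2.** *Let $0\le s<1$. For every $B$,*
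$$\mathbb E_0e^{sW_B}\le e^{s^2/(2(1-s))},\qquad \mathbb E_0e^{-sW_B}\le e^{s^2/2}.$$
*For $B\subseteq S$, we also have $\mathbb E_1e^{-sW_B}\le e^{s^2/2}\,\mathbb E_1e^{-s\ell_B}$.*

*Proof.* Let $U=\mathbb P_0(T_B>t)+\xi\,\mathbb P_0(T_B=t)$, evaluated at the observed $t$, with $\xi$ an independent uniform variable on $(0,1)$. Then $W_B$ is the conditional mean of $-1-\log U$ given the data. By Jensen's inequality, under either law,
$$\mathbb Ee^{\pm sW_B}\le e^{\mp s}\,\mathbb EU^{\mp s}.$$
Under $\mathbb P_0$, $U$ is uniform. The first two claims follow from $e^{-s}/(1-s)\le e^{s^2/(2(1-s))}$ and $e^s/(1+s)\le e^{s^2/2}$.

Under $\mathbb P_1$, the density $f$ of $U$ equals $e^{\theta t-\psi_B(\theta)}$ on the interval $(\mathbb P_0(T_B>t),\mathbb P_0(T_B\ge t)]$. This is a nonincreasing step function. It is therefore a mixture of uniform densities (Khinchine's representation):
$$f=\sum_j\pi_j\,a_j^{-1}\mathbf 1_{(0,a_j]},\qquad \pi_j\ge0,\quad\sum_j\pi_j=1.$$
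By concavity of $z\mapsto z^{1-s}$,

$$\mathbb E_1e^{-s\ell_B}=\int_0^1f^{1-s}\ \ge\ \sum_j\pi_ja_j^s=(1+s)\,\mathbb E_1U^s.$$

Combining this with the Jensen bound proves the last claim. ∎

Given disjoint sets $B_1,\dots,B_m\subseteq V$ and $L>0$, the **block test** rejects when $W=\sum_jW_{B_j}$ exceeds $L+\sqrt{2mL}$.

**Lemma 3.**

*(i) The block test has level $e^{-L}$.*

*(ii) Suppose each block lies inside $S$ or is disjoint from $S$, and let $B$ be the union of those inside. The block test has power at least $1-\beta$ if*
$$\sqrt{I(B)}\ge\sqrt{L+\sqrt{2mL}+\sqrt{2mb}}+2\sqrt{\kappa b}.$$

*(iii) If $h\ge0$ and $\sqrt I\ge\sqrt h+2\sqrt{\kappa b}$, then $\mathbb P_1(\ell_S>h)\ge1-\beta$.*

*Proof.* For (i), apply Markov's inequality and Lemma 2 with $s=z/(1+z)$, where $z=\sqrt{2L/m}$. The resulting exponent is
$$\frac{ms^2}{2(1-s)}-s\big(L+\sqrt{2mL}\big)=-L.$$

For (ii), put $\sigma^2=m+2\kappa I(B)$. Lemmas 1 and 2 give
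$$\log\mathbb E_1e^{-s(W-I(B))}\le s^2\sigma^2/2\qquad(0\le s\le1/\kappa).$$
The hypothesis implies $I(B)\ge4\kappa b$, so $s=\sqrt{2b}/\sigma$ lies in this range. Hence, with probability at least $1-\beta$,

$$W>I(B)-\sigma\sqrt{2b}\ge\sqrt{I(B)}\Big(\sqrt{I(B)}-2\sqrt{\kappa b}\Big)-\sqrt{2mb}\ge L+\sqrt{2mL}.$$

Part (iii) is the same calculation with $\ell_S$ in place of $W$ and with $m=0$. ∎

*Proof of Theorem 1.* Fix a rectangle $S$. If $F(S)>h_F$ is possible, let $t$ be the smallest value of $T_S$ at which it occurs. Choose $u\ge0$ with $ut-\psi_S(u)>h_F$. Then
$$\mathbb P_0(F(S)>h_F)\le\mathbb P_0(T_S\ge t)\le e^{\psi_S(u)-ut}\le\alpha/R.$$
A union bound gives the level in (a). For the biased rectangle, $F^*\ge\ell_S$, so Lemma 3(iii) gives the power.

Slice Scan runs $R'$ block tests, each with $k_1$ blocks and level $\alpha/R'$. This gives the level in (b). For the power, apply Lemma 3(ii) to the test with $S'=S_2\times\dots\times S_Q$, for which $B=S$. ∎

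### Proof of Theorem 2 (and associated Lemma)

The upper bound follows from Theorem 1(b), since $L\le CK'$ and $k_1,K'\le K$. The lower bound rests on the following construction.

**Lemma 4.** *For every integer $a\ge1$, there are integers $\nu,r\ge1$, a bipartite graph $\Gamma$ with at most $a$ vertices per side, and a random induced matching $\mathcal M$ of $\Gamma$ with exactly $\nu$ edges, such that*
$$\nu/r\ge c\,a\,e^{-C(\log a)^{2/3}}$$
*and, for an independent copy $\mathcal M'$,*

$$\mathbb E(1+u)^{|\mathcal M\cap\mathcal M'|}\le1+u\qquad(0\le u\le1/r). \tag{4}$$

*Proof.* For bounded $a$, take a single edge and $\nu=r=1$. For large $a$, put
$$d=\lceil(\log a)^{1/3}\rceil\ge3,\qquad q=\lfloor a^{1/d^2}/4\rfloor\ge a^{1/d^2}/8.$$

*The base graph.* The squared Euclidean norm takes at most $dq^2$ values on $\{0,\dots,q-1\}^d$. So this grid contains a set $A$ of $r\ge q^{d-2}/d$ vectors of equal norm. For each label $z\in\{0,\dots,2q-1\}^d$, let
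$$E_z=\{(z+v,\;z+2v):v\in A\}.$$
Let $\Gamma_1=\bigcup_zE_z$, with rows and columns indexed by $\{0,\dots,4q-1\}^d$. An edge $(x,y)$ determines its label $z=2x-y$, so the sets $E_z$ are disjoint. There are $(2q)^d\ge2r$ labels.

Each $E_z$ is an induced matching. Indeed, if $(z+v,z+2v')$ is an edge with $v,v'\in A$, then $2v'-v\in A$. Thus $v'$ is the midpoint of $v$ and $2v'-v$, and all three points lie on one sphere. This forces $v=v'$.

*The branching construction.* The rows and columns of $\Gamma_t$ are words of $t$ rows and $t$ columns of $\Gamma_1$, respectively. A row and a column are adjacent if they are adjacent in every position. The edges of $\Gamma_t$ are thus words of $t$ edges of $\Gamma_1$. The graph $\Gamma_0$ has one edge, and we let $\mathcal M_0$ consist of it.

To draw $\mathcal M_t$, choose a uniform label $z$. For each $e\in E_z$, draw an independent copy $\mathcal M_{t-1}^e$ of $\mathcal M_{t-1}$, and set
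$$\mathcal M_t=\{ef:\ e\in E_z,\ f\in\mathcal M_{t-1}^e\}.$$
This set has $r^t$ edges. To see that it is an induced matching, take distinct members $ef$ and $e'f'$. If $e\ne e'$, the row of one and the column of the other are nonadjacent in the first position. If $e=e'$, they are nonadjacent in a later position, by induction.

*The overlap.* Two independent copies of $\mathcal M_t$ are disjoint unless their first labels agree, which has probability at most $1/(2r)$. If the labels agree, the overlap is a sum of $r$ independent overlaps of depth $t-1$. Thus $\phi_t=\mathbb E(1+u)^{|\mathcal M_t\cap\mathcal M_t'|}$ satisfies
$$\phi_0=1+u,\qquad \phi_t-1\le\frac{\phi_{t-1}^{\,r}-1}{2r}.$$
For $u\le1/r$ we have $(1+u)^r-1\le e^{ru}-1\le2ru$. By induction, $\phi_t\le1+u$ for all $t$.

*The size.* Take $\Gamma=\Gamma_d$ and $\mathcal M=\mathcal M_d$, so that $\nu=r^d$. Each side has $(4q)^{d^2}\le a$ vertices, and

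$$\log\frac\nu r\ge(d-1)(d-2)\Big(\frac{\log a}{d^2}-\log8\Big)-d\log d\ge\log a-C(\log a)^{2/3}.\qquad ∎$$

*Proof of the lower bound in Theorem 2.*

**Step 1: embedding a two-way table.** Suppose $Q\ge2$, and reserve one default value in each $V_j$. Call a pair $(j,v)$, with $v\in V_j$ not the default, a row if $j$ is odd and a column if $j$ is even. Identify the cell $((j,v),(j',v'))$ with the profile that has values $v,v'$ in attributes $j,j'$ and defaults elsewhere.

Every product of a set of rows and a set of columns is the intersection of this table with a rectangle: let $S_j$ contain its default and its selected values. Since the arities are sorted and $k_j-1\ge k_j/2$, the numbers $a_1$ of rows and $a_2$ of columns satisfy

$$a_1\ge a_2,\qquad a_1\ge K/4,\qquad K'/6\le a_2\le K'. \tag{5}$$

For $Q=1$, use $V_1$ as a $k_1\times1$ table, which also satisfies (5).

**Step 2: the design and the random rectangle.** Apply Lemma 4 with $a=a_2$, and let $g=\lfloor\sqrt{a_1/a_2}\rfloor$. Replace each row of $\Gamma$ by $g^2$ copies, arranged in $g$ groups of size $g$. The enlarged graph fits in the table. Place $n_0$ test records on each of its edges, and none elsewhere.

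Draw $\mathcal M$. For each row of $\mathcal M$, choose one copy from each of its groups, uniformly and independently. Let $S$ be the rectangle given by the chosen copies and the columns of $\mathcal M$. Because $\mathcal M$ is induced, $S$ contains exactly $g\nu$ occupied cells.

Let $Z$ count the occupied cells shared by $S$ and an independent copy $S'$. Given the two matchings, $Z$ is a sum of $|\mathcal M\cap\mathcal M'|$ independent Binomial$(g,1/g)$ variables.

**Step 3: the hypotheses.** Put
$$\varepsilon=(1-\alpha-\beta)/2,\qquad\lambda=\varepsilon^2/(4r),\qquad\delta=\sqrt{\lambda/n_0}.$$
Let $\tilde p\equiv1/2$. Under the alternative, let $p=(1-\delta)/2$ on $S$ and $p=1/2$ elsewhere. This is differential sampling bias with $\Delta=(1+\delta)/(1-\delta)$, which is at most $\bar\Delta$ for large $n_0$.

By Pinsker's inequality, each record in $S$ contributes at least $\delta^2/2$ to $I$. By Lemma 4 and (5), every one of these alternatives satisfies

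$$I\ge\frac{g\nu\lambda}2=\frac{\varepsilon^2g\nu}{8r}\ge c\sqrt{KK'}\,e^{-C(\log K')^{2/3}}. \tag{6}$$

**Step 4: the second moment.** The likelihood ratio for $S$ is $\Lambda_S=\prod_{i\in D_S}(1+\delta(1-2y_i))$. Hence
$$\mathbb E_0\Lambda_S\Lambda_{S'}=(1+\delta^2)^{n_0Z}\le(1+2\lambda)^Z.$$
Let $\Lambda$ be the average of $\Lambda_S$ over the random rectangle. Each binomial summand of $Z$ contributes a factor $(1+2\lambda/g)^g\le1+4\lambda$. Since $4\lambda\le1/r$, inequality (4) gives

$$\mathbb E_0\Lambda^2\le\mathbb E(1+4\lambda)^{|\mathcal M\cap\mathcal M'|}\le1+4\lambda\le1+\varepsilon^2.$$

Therefore $\mathbb E_0|\Lambda-1|\le\varepsilon$. Every test of level $\alpha$, randomized or not, has average power at most $\alpha+\varepsilon<1-\beta$ over alternatives that all satisfy (6). ∎

### Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The hypothesis forces $K\to\infty$, so Theorem 1(a) gives $H\le(1+o(1))\log R$.

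For the lower bound, let $\rho(S,S')=|S\cap S'|/\sqrt{|S||S'|}$. Since $|S_j||S_j'|\ge|S_j\cap S_j'|\,|S_j\cup S_j'|$,

$$\rho(S,S')^2\le\prod_j\frac{|S_j\cap S_j'|}{|S_j\cup S_j'|}\le\exp\Big(-\frac1{k_1}\sum_j|S_j\triangle S_j'|\Big).$$

The last sum is a Hamming distance in $\{0,1\}^K$. A Hamming ball of radius $4k_1\log K=o(K)$ has $e^{o(K)}$ points. Greedy selection therefore gives a family $\mathcal P$ of $R^{1-o(1)}$ rectangles in which every two distinct members have $\rho\le K^{-2}$.

Fix $\varepsilon\in(0,1)$ and put $h=(1-\varepsilon)\log R$. Place $n_0$ records on every profile, and let $\tilde p\equiv1/2$. For $S\in\mathcal P$, use the alternative of Step 3 above with $\delta_S=\sqrt{2h/|D_S|}$. For large $n_0$, all these alternatives have $\Delta\le\min(\bar\Delta,e)$ and $h\le I\le h+1$. For distinct $S,S'\in\mathcal P$,

$$\mathbb E_0\Lambda_S\Lambda_{S'}=(1+\delta_S\delta_{S'})^{|D_{S\cap S'}|}\le e^{2h\rho(S,S')}\le e^{2h/K^2}.$$

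Let $\Lambda$ be the average of $\Lambda_S$ over $\mathcal P$, and let $\bar\Lambda$ be the average of $\Lambda_S\mathbf 1\{\Lambda_S\le R^{1-\varepsilon/2}\}$. By Lemma 1, $\operatorname{Var}_1\ell_S\le3(h+1)$. Chebyshev's inequality then gives $\mathbb E_0\bar\Lambda\to1$. Separating diagonal and off-diagonal terms,

$$\mathbb E_0\bar\Lambda^2\le\frac{R^{1-\varepsilon/2}}{|\mathcal P|}+e^{2h/K^2}\to1.$$

Thus $\mathbb E_0|\Lambda-1|\le\mathbb E_0(\Lambda-\bar\Lambda)+\mathbb E_0|\bar\Lambda-1|\to0$. Every test of level $\alpha$ has average power at most $\alpha+o(1)$, so eventually $H\ge(1-\varepsilon)\log R$. ∎

*Proof of Theorem 4.* Put $\gamma=\eta(k)^{1/3}$. A perfect matching shows that $\gamma\ge k^{-1/3}$. If $\gamma>1/5$, the claim follows from Theorem 2, so assume $\gamma\le1/5$. We construct a test that has the required power whenever $I\ge C\gamma^{1/4}k$.

Give cell $x$ the weight $w_x=\psi_{\{x\}}''(0)$, and let $w(B)=\sum_{x\in B}w_x$. For $j\in\mathbb Z$, define
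$$A_j=\{x:w_x\le2^j\},\qquad \Gamma_j=\{x:2^j<w_x\le2^{j+1}\gamma^{-2}\}.$$

View $\Gamma_j$ as a bipartite graph. In each of $k$ rounds, select a largest induced matching of $\Gamma_j$, possibly empty, among the edges not selected earlier. Let $\Gamma_j^0$ be the union of the selections, and put $m_j=|\Gamma_j^0|$. By the definition of $\eta$, we have $m_j\le\gamma^3k^2$. An induced matching that avoids $\Gamma_j^0$ was available in every round. Hence

$$\text{every induced matching of }\Gamma_j\text{ that avoids }\Gamma_j^0\text{ has at most }\gamma^3k\text{ edges.} \tag{7}$$

Each cell belongs to at most $1+\log_2(2\gamma^{-2})\le2\gamma^{-2}$ of the graphs $\Gamma_j$, so $\sum_jm_j\le2k^2/\gamma^2$.

**The test.** Reject if any of the following four procedures rejects. Each has level $\alpha/4$.

1. Let $Z_j=2^{-j/2}(T_{A_j}-\mathbb E_0T_{A_j})$, and reject if $\sum_jZ_j^2>8k^2/\alpha$. The level follows from Markov's inequality, because
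$$\mathbb E_0\sum_jZ_j^2=\sum_{x:\,w_x>0}w_x\sum_{j:\,2^j\ge w_x}2^{-j}\le2k^2.$$
2. For each $j$ with $m_j\ge1$, run the block test whose blocks are the single cells of $\Gamma_j^0$, at level $e^{-L_j}=\alpha\gamma^2m_j/(8k^2)$.
3. For each set $A$ of at most $5\gamma k$ rows, run the block test with blocks $A\times\{v\}$, $v\in V_2$. Divide the level $\alpha/4$ equally among these sets.
4. Repeat procedure 3 with rows and columns exchanged.

Every block test used here satisfies

$$L+\sqrt{2mL}+\sqrt{2mb}\le C\gamma^{1/4}k. \tag{8}$$

In procedure 2, this holds because $L_j\le C\log k$ and, by $\log y\le\sqrt y$,
$$m_jL_j\le Ck\sqrt{m_j}/\gamma\le C\sqrt\gamma\,k^2.$$
In procedures 3 and 4, we have $m=k$ and there are at most $(e/(5\gamma))^{5\gamma k}$ sets, so $L\le C\sqrt\gamma\,k$.

**Covering the biased rectangle.** Choose $j$ with $\gamma w(S)/(2k)<2^j\le\gamma w(S)/k$. We claim that $S\setminus(A_j\cup\Gamma_j^0)$ is covered by at most $5\gamma k$ rows of $S$ and $4\gamma k$ columns of $S$.

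Cells of $S$ outside $A_j\cup\Gamma_j$ weigh more than $w(S)/(\gamma k)$. There are at most $\gamma k$ of them, and we take their rows.

The graph $\Gamma_j\cap S$ has at most $w(S)/2^j\le2k/\gamma$ edges. So at most $2\gamma k$ rows and $2\gamma k$ columns have degree above $\gamma^{-2}$ in it, and we take all of these.

Now choose a maximal matching $\mathcal N$ among the uncovered edges of $(\Gamma_j\cap S)\setminus\Gamma_j^0$. Say that two members of $\mathcal N$ conflict if an edge of $\Gamma_j$ joins them. Such an edge lies in $S$, because $S$ is a rectangle. Each member therefore conflicts with at most $2(\gamma^{-2}-1)$ others. Greedy selection yields an induced matching of $\Gamma_j$ with at least $\gamma^2|\mathcal N|/2$ edges, so $|\mathcal N|\le2\gamma k$ by (7). By maximality, the rows and columns of $\mathcal N$ cover the remaining edges. This proves the claim.

**Power.** By the claim, at least one of four subsets of $S$ has weight at least $w(S)/4$: the set $S\cap A_j$, the set $S\cap\Gamma_j^0$, the part of $S$ in the covering rows, or the part in the covering columns. By Lemma 1, $\theta^2w(S)\ge2I/\bar\Delta$.

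In the first case, (3) gives
$$\mathbb E_1Z_j\ge\frac{2^{-j/2}\,\theta\,w(S)}{4\bar\Delta}\ge c\sqrt{Ik/\gamma},\qquad\operatorname{Var}_1Z_j\le\bar\Delta k^2.$$
By Chebyshev's inequality, procedure 1 has power at least $1-\beta$ once $I\ge C\gamma k$.

In the other three cases, the subset $B$ in question has $I(B)\ge I/(4\bar\Delta^2)$, by Lemma 1. In the corresponding block test, each block lies inside $S$ or is disjoint from it, and those inside have union $B$. Lemma 3(ii) and (8) give power at least $1-\beta$ once $I\ge C\gamma^{1/4}k$. Since $\gamma^{1/4}=\eta(k)^{1/12}$, the theorem follows. ∎

### Proof of Theorem 5

**Upper bound.** Let $t_x$ be the number of zero outcomes among all $m_x=n_x+N_x$ records at profile $x$. Given $(t_x)$, the test counts are independent, and

$$\mathbb P\big(T_{\{x\}}=j\mid t_x\big)\ \propto\ \binom{n_x}{j}\binom{N_x}{t_x-j}\,\Delta^{\,j\mathbf 1\{x\in S\}}.$$

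Under the null this law is hypergeometric and does not involve $p$. Every hypergeometric law is the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). So (T) holds conditionally, and Theorem 1(b) applies conditionally. In particular, the level is at most $\alpha$ for every $p$.

It remains to bound the conditional score from below. Discard profiles with $n_xN_x=0$. The conditional null variance at $x$ is

$$v_x=\omega_x\,\frac{t_x(m_x-t_x)}{m_x-1},\qquad \omega_x=\frac{n_xN_x}{m_x^2}\le\frac14.$$

Let $\pi_1,\dots,\pi_{m_x}$ be the probabilities of a zero outcome for the records at $x$, under the alternative. Since $(\pi_i-\pi_l)^2\ge0$,

$$\mathbb E\,t_x(m_x-t_x)=\sum_{i\ne l}\pi_i(1-\pi_l)\ge(m_x-1)\sum_i\pi_i(1-\pi_i).$$

Thus $\mathbb Ev_x\ge\omega_x\operatorname{Var}t_x$. As a function of the integer $t_x$, the quantity $v_x$ is $\omega_x$-Lipschitz, so
$$\operatorname{Var}v_x\le\omega_x^2\operatorname{Var}t_x\le\mathbb Ev_x/4.$$

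Put $\Sigma=\sum_{x\in S}v_x$, a sum of independent terms. Because $\tilde p(1-\tilde p)\ge p(1-p)/\bar\Delta$, we have $\theta^2\,\mathbb E\Sigma\ge J/\bar\Delta$. By Chebyshev's inequality,

$$\mathbb P\big(\Sigma<\tfrac12\mathbb E\Sigma\big)\le\frac1{\mathbb E\Sigma}\le\frac{\bar\Delta(\log\bar\Delta)^2}{J}.$$

Outside this event, Lemma 1 shows that the conditional score is at least $\theta^2\Sigma/(2\bar\Delta)\ge J/(4\bar\Delta^2)$. If $J\ge C\sqrt{KK'}$, the event has probability at most $\beta/2$. Theorem 1(b), with $\beta/2$ in place of $\beta$, then gives overall power at least $1-\beta$.

**Lower bound.** Use the construction in the proof of Theorem 2, with $n_0$ test records and $N_0$ training records in each occupied cell. Take both numbers large and in the prescribed ratio, and set $\delta^2=\lambda/\min(n_0,N_0)$. The null is $p=\tilde p\equiv1/2$.

If $n_0\le N_0$, keep $\tilde p\equiv1/2$ and put $p=(1-\delta)/2$ on $S$. Otherwise, keep $p\equiv1/2$ and put $\tilde p=(1+\delta)/2$ on $S$. In both cases $\Delta=(1+\delta)/(1-\delta)$, and the larger sample has the same law under every hypothesis. The second moment calculation in Step 4 therefore applies unchanged to the smaller sample.

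Finally, $\theta\ge2\delta$, $p(1-p)\ge1/8$, and $n_0N_0/(n_0+N_0)\ge\min(n_0,N_0)/2$. Hence $J\ge g\nu\lambda/4$, and the last inequality in (6) completes the proof. ∎
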